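\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\scp}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}

\title{Smoothness Thresholds of Ordering Cones\\ in Geometric Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Heyde's geometric duality for convex vector optimization, the indicatrices of the primal and the dual image are polar if a certain marginal function is twice epi-differentiable. We ask which H\"older smoothness of the data guarantees this when the feasible set is compact and given by finitely many convex inequalities with a Slater point. No degree of smoothness works for all ordering cones. We find the exact threshold for the $\ell_r$-norm cones and for all pointed solid semialgebraic cones in $\R^3$. For the $\ell_r$-norm cones of dimension at least three it is discontinuous in $r$ and tends to infinity as $r\searrow2$. For a family of cones in higher dimensions it is one plus the least common multiple of the orders of the boundary singularities. For one cone in $\R^3$, real analytic data suffice but $C^\infty$ data do not.
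\end{abstract}

\section{Introduction}

Geometric duality matches the faces of the image of a vector optimization problem with those of a dual image. Heyde and L\"ohne \cite{HL} developed it for linear problems, and Heyde \cite{Heyde} carried it over to convex problems, where it underlies the dual algorithms of \cite{LRU,ATU}. In the convex theory the dimension formula for corresponding faces gives way to a polarity between indicatrices, which describe the curvature of the two images. The result in \cite[Section 5]{Heyde} allows any closed convex ordering cone that is not a linear space. It assumes that the function $f$ whose epigraph represents the primal image is twice epi-differentiable.

This assumption is hard to check, since $f$ arises by minimizing over the decision variables. The criteria of Rockafellar \cite{Roc} and of Mohammadi and Sarabi \cite{MS} concern compositions. The standard second-order expansions of optimal values \cite[Chapter 4]{BS} rest on growth conditions that a convex problem need not satisfy. Ararat, Tekg\"ul and Ulus \cite[Remark 4.5]{ATU} retain the assumption and discuss it for a linear objective on an ellipsoid.

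The closest earlier work deals with shadows of convex bodies. Kiselman \cite{Kis} showed that a plane shadow of a body in $\R^3$ with $C^{2,1}$ boundary has a twice differentiable boundary, which need not be $C^2$ even for a $C^\infty$ body. In higher dimensions twice differentiability can fail as well \cite{Sed}. For shadows of $C^2$ functions see \cite{Anc}. These results involve no ordering cone.

We show that the cone can raise the required smoothness by any amount, and we compute the amount. Write $\Lambda^\kappa=C^{j,\alpha}_{\rm loc}$ for $\kappa=j+\alpha$ with $j$ an integer and $0<\alpha\le1$, so that $\Lambda^3=C^{2,1}$. We consider compact feasible sets given by finitely many convex inequalities with a Slater point. Take the cone $\{(z,\rho):\norm z_r\le\rho\}$ of dimension at least three, with $2<r<\infty$, and put $p=2+2/(r-2)$. Then the polarity holds for all problems with data in $\Lambda^\kappa$ if and only if $\kappa\ge3$ and
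\begin{equation}\label{eq:threshold}
\kappa>p\quad\text{and}\quad \kappa\ge J+\frac{J-1}{p-1},\qquad\text{where } J=2\lfloor p/2\rfloor .
\end{equation}
The bound $3$ is the one familiar from Kiselman's theorem, while \eqref{eq:threshold} is caused by the cone. For instance, $r=3$ requires $C^{4,1}$ and $r=5/2$ requires $C^{6,1}$. The same formula settles all pointed solid semialgebraic cones in $\R^3$. In higher dimensions singularities can interact: there is a cone in $\R^4$ built from singularities with thresholds $17$ and $25$ whose own threshold is $49$. Finally, a logarithmic singularity makes even $C^\infty$ insufficient. The positive statements need neither unique solutions nor a growth condition.

Section \ref{sec:prelim} fixes the setting and shows that Heyde's assumption is also necessary for the polarity. Section \ref{sec:lower} constructs the counterexamples, and Section \ref{sec:upper} proves the matching upper bounds. In Section \ref{sec:appl} we combine them into the main theorems and evaluate the threshold in examples.

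\section{Preliminaries}\label{sec:prelim}

We write $a\le o(b)$ or $a\le O(b)$ if the positive part of $a$ has the stated order. The index $\nu$ of a sequence is often suppressed, and subsequences are not relabeled.

\subsection{The Primal and the Dual Image}

Let $C\subseteq\R^q$ be a closed convex cone that is not a linear space, let $C^+$ be its dual cone and $n=q-1$. As in \cite{Heyde}, fix a nonsingular matrix $T$ whose last column $k$ lies in $\ri C$.

A \emph{problem of class $\Lambda^\kappa$} consists of a $C$-convex map $\Gamma:\R^m\to\R^q$ and finitely many convex functions $g_j:\R^m\to\R$, all of class $\Lambda^\kappa$, such that $\X=\{x: g_j(x)\le0\text{ for all }j\}$ is compact and all $g_j$ are negative at some common point. The dimension $m$ is arbitrary. Moving towards the Slater point shows that, on bounded sets,
\begin{equation}\label{eq:eb}
\dist(x,\X)=O\big(\max\nolimits_j g_j(x)_+\big).
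\end{equation}
The primal image is $\Gamma[\X]+C=T[\epi f]$, which defines $f$, and the dual image is $-\epi f^*$. Write $T^{-1}\Gamma=(G,h)$ with $G:\R^m\to\R^n$, and put
\[
B=\{w\in\R^n: T^{-T}(-w,1)\in C^+\},\qquad L(w,x)=h(x)-\scp{w,G(x)}.
\]
Then $L(w,\cdot)$ is convex for $w\in B$, and
\begin{equation}\label{eq:conj}
f^*(w)=\max_{x\in\X}\,-L(w,x)\quad(w\in B),\qquad f^*(w)=\infty\quad(w\notin B).
\end{equation}
Every nonempty compact convex set $B$ arises in this way, from the cone
\[
C_B=\{(z,\rho):\rho\ge\scp{w,z}\text{ for all }w\in B\}
\]
and the identity matrix $T$. For cones given as $C_B$ we always use this $T$.

\subsection{Indicatrices}

For $w\in\partial f(z)$ let $\Delta_t^2f(z|w)(\xi)=2t^{-2}(f(z+t\xi)-f(z)-t\scp{w,\xi})$. Its lower epi-limit as $t\searrow0$ is $d^2f(z|w)$, and $f$ is \emph{twice epi-differentiable} at $z$ relative to $w$ if the epi-limit exists. This is equivalent to the same property of $f^*$ at $w$ relative to $z$ \cite[Theorem 13.21]{RW}. The \emph{indicatrix} is $\Ind f(z|w)=\{d^2f(z|w)\le1\}$. The second-order relation of geometric duality says that
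\begin{equation}\label{eq:polar}
\Ind f^*(w|z)=(\Ind f(z|w))^\circ\qquad\text{whenever } w\in\partial f(z).
\end{equation}
We call $\kappa$ \emph{sufficient for $C$} if \eqref{eq:polar} holds for every problem of class $\Lambda^\kappa$. If $\kappa$ is sufficient, so is every larger number.

\begin{lemma}\label{lem:equiv}
The equality in \eqref{eq:polar} holds at $(z,w)$ if and only if $f$ is twice epi-differentiable at $z$ relative to $w$.
\end{lemma}
\begin{proof}
The ``if'' part is the result used in \cite[Section 4]{Heyde}. Conversely, let $\Phi=\frac12d^2f(z|w)$ and $\Phi'=\frac12d^2f^*(w|z)$. Both are nonnegative and positively homogeneous of degree two, and $\Phi^*$ is half the squared support function of $\Ind f(z|w)$. So the equality means $\Phi'=\Phi^*$.

Every sequence $t\searrow0$ has a subsequence along which $\frac12\Delta_t^2f(z|w)$ epi-converges to a proper closed convex function $g\ge\Phi$. The conjugates $\frac12\Delta_t^2f^*(w|z)$ then epi-converge to $g^*$ \cite[Theorem 11.34]{RW}. Hence $\Phi'\le g^*\le\Phi^*=\Phi'$, and $g$ does not depend on the subsequence.
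\end{proof}

Given $\bar z\in\partial f^*(\bar w)$, put $\varphi(w)=f^*(\bar w+w)-f^*(\bar w)-\scp{\bar z,w}$ and
\[
\varphi^-(\eta)=\sup_{\eps>0}\,\liminf_{t\searrow0}\inf_{\norm{w-t\eta}\le\eps t}\frac{\varphi(w)}{t^2}.
\]
Define $\varphi^+(\eta)$ in the same way with $\limsup$. By Lemma \ref{lem:equiv}, polarity holds at $(\bar z,\bar w)$ if and only if $\varphi^+=\varphi^-$. Both functions vanish at $0$ and are infinite outside the tangent cone of $B$ at $\bar w$.

\subsection{Regular Directions and Power Directions}

\begin{definition}\label{def:dir}
Let $\eta\ne0$ belong to the tangent cone of $B$ at $\bar w$.

(a) $\eta$ is \emph{regular} if there is a nonempty set $Z\subseteq\R^n$ with two properties. First, $\dist(\bar w+t\eta+t^2\zeta,B)=o(t^2)$ for each $\zeta\in Z$. Second, $\dist(\zeta_\nu,Z)\to0$ whenever $\bar w+t_\nu\eta+t_\nu^2\zeta_\nu\in B$, $t_\nu\searrow0$ and $t_\nu\zeta_\nu\to0$.

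(b) Let $2<p<\infty$ and $\beta=2-2/p$. Then $\eta$ is a \emph{power direction of order $p$} if there are a unit vector $e\perp\eta$ and $c>0$ as follows. For every $\delta>0$ there is $\eps>0$ such that, for $0<t\le\eps$ and $\norm{w-t\eta}\le\eps t$,
\[
\scp{e,w}\ge(c+\delta)t^\beta\ \Longrightarrow\ \bar w+w\in B\ \Longrightarrow\ \scp{e,w}\ge(c-\delta)t^\beta .
\]

The cone $C$ is \emph{of power type} if $B$ has more than one point and all nonzero tangent directions at all points of $B$ are of one of these two kinds. The set $\mathcal O(C)$ consists of the number $2$ and the orders of the power directions.
\end{definition}

Part (a) is second-order regularity with a nonempty second-order tangent set. It holds wherever $B$ is locally polyhedral, or locally given by finitely many convex $C^2$ inequalities with a Slater point \cite[Section 3.3]{BS}.

\section{Lower Bounds}\label{sec:lower}

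All examples have the following form. The set $\X$ is the Euclidean unit ball, $G$ is linear, and $h=h_0+\scp{\bar w,G}$, where $h_0\ge0$ is convex and $h_0(0)=0$. Then $\Gamma$ is the sum of a linear map and $h_0k$, hence $C$-convex. By \eqref{eq:conj} we may take $\bar z=0$, and
\begin{equation}\label{eq:model}
\varphi(w)=\max_{x\in\X}\big(\scp{w,G(x)}-h_0(x)\big)\qquad(\bar w+w\in B).
\end{equation}

\subsection{A Single Power Direction}

We need a function that resembles $v^J$ on some scales and has a very flat, slightly tilted valley on others.

\begin{lemma}\label{lem:valley}
Let $J\ge2$ be even and $0<\alpha<1$. There are an even convex function $W\ge0$ of class $\Lambda^{J+\alpha}$ on $\R^2$ with $W(0)=0$, and positive null sequences $u_j$ and $r_j\le u_j^j$, such that, with $\eps_j=r_j^\alpha$,
\begin{align}
W(\eps_ju_j,u_j)&=O(\eps_ju_jr_j^{J-1}),\label{eq:Wa}\\
W(v,u)&\ge u_j^J+Ju_j^{J-1}(|v|-u_j)-O(\eps_j)\label{eq:Wb}
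\end{align}
uniformly for $(v,u)$ in the unit disc.
\end{lemma}
\begin{proof}
Let $r_0=1$, $u_j=r_{j-1}/4$ and $r_j=u_j^j/2$. Write $y=(v,u)$ and $P_j(y)=(v-\eps_ju)^J$. Choose radial $C^\infty$ functions $\chi$ and $\rho$ as follows: $\chi=0$ for $\norm y\le1$ and $\chi=1$ for $\norm y\ge2$; $\rho$ is convex, vanishes for $\norm y\le1/2$, has Hessian $\succeq I$ for $1\le\norm y\le2$ and is affine in $\norm y$ for $\norm y\ge3$. With a large constant $A$ put
\[
W(y)=v^J+\sum_{j\ge1}\Big[\chi(y/r_j)\big(P_j(y)-P_{j+1}(y)\big)+A\eps_jr_j^J\rho(y/r_j)\Big].
\]
The $j$th summand vanishes for $\norm y\le r_j/2$, and its derivatives of order $i\le J+1$ are $O(\eps_j\norm y^{J-i})$. Summation over $r_j\le2\norm y$ bounds the derivatives of $W-v^J$ by $O(\norm y^{J+\alpha-i})$. Hence $W\in\Lambda^{J+\alpha}$.

For $r_j\le\norm y\le r_{j-1}$, with no upper restriction if $j=1$, the terms without $\rho$ add up to $P_{j+1}+\chi(y/r_j)(P_j-P_{j+1})$. This is the convex function $P_j$ if $\norm y\ge2r_j$. For $r_j\le\norm y\le2r_j$ its Hessian is $\succeq-O(\eps_jr_j^{J-2})I$, which the $j$th term with $\rho$ compensates if $A$ is large. So $W$ is convex. It is even and vanishes at $0$, so it is nonnegative.

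On the annulus $2r_j\le\norm y\le r_{j-1}/2$, the difference $W-P_j$ is $O(\eps_jr_j^{J-1}\norm y)$ and its gradient is $O(\eps_jr_j^{J-1})$. The annulus contains $(\eps_ju_j,u_j)$, where $P_j=0$, and this gives \eqref{eq:Wa}. It also contains $(\pm u_j,0)$, and the tangent planes at these points give \eqref{eq:Wb}.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that $B$ has a power direction of order $p$, or that $p=2$ and $B$ has more than one point. Then every $\kappa$ that is sufficient for $C$ satisfies \eqref{eq:threshold}.
\end{proposition}
\begin{proof}
For $p>2$ take $\bar w,\eta,e,c$ from Definition \ref{def:dir}. For $p=2$ take distinct points $\bar w,\bar w+\eta\in B$, $e=\eta/\norm\eta^2$ and $c=1$. Let $G(x)=x_1e$. Then \eqref{eq:model} equals $M(\scp{e,w})$, where
\[
M(y)=\max_{x\in\X}\,(yx_1-h_0(x))
\]
is nondecreasing for $y\ge0$. With $p'=p/(p-1)$ we have $(2-2/p)p'=2$. Therefore $\varphi^-(\eta)$ and $\varphi^+(\eta)$ are the lower and the upper limit of $c^{p'}M(y)/y^{p'}$ as $y\searrow0$. We make them differ in two ways.

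First let $h_0(x)=|x|^p(1+\eps\sin\log|x|)$ on $\R$. It belongs to $\Lambda^p$ and is convex for small $\eps>0$. Near $0$ we have $M=h_0^*$. The quotient $h_0^*(y)/y^{p'}$ is periodic in $\log y$, and it is not constant because $h_0$ is not homogeneous. So $p$ is not sufficient.

Next let $0<\alpha<(J-1)/(p-1)$ and $h_0=W$, with $x_1=v$. If $y$ is a large fixed multiple of $r_j^{J-1}$, then \eqref{eq:Wa} gives $M(y)\ge y\eps_ju_j/2$. Hence $M(y)/y^{p'}$ is at least a positive constant times
\[
u_j\,r_j^{\alpha-(J-1)/(p-1)},
\]
which tends to infinity since $r_j\le u_j^j$. If $y=Ju_j^{J-1}$, then \eqref{eq:Wb} gives $M(y)=O(u_j^J)=O(y^{p'})$, because $J\le p$. So $J+\alpha$ is not sufficient.
\end{proof}

\subsection{Several Orders in One Direction}

Let $a_1,\dots,a_d$ be pairwise coprime positive integers with product $Q$, and let $K\ge2d$ be an integer. Put $p_i=2Ka_i$, $\beta_i=2-2/p_i$ and
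\begin{equation}\label{eq:multi}
B=\{(w_0,\dots,w_d):|w_0|^{\beta_i}\le w_i\le1\text{ for }i=1,\dots,d\}.
\end{equation}
The least common multiple of the $p_i$ is $N=2KQ$. The next polynomial couples variables $x_i$ of orders $p_i$ to a variable $v$ of order $N$. (Weighted homogeneous convex polynomials are the usual local models of convex functions of finite type, see \cite{Sch}.)

\begin{lemma}\label{lem:poly}
There is a convex polynomial $H$ on $\R^d\times\R$, of superlinear growth, such that
\begin{itemize}
\item[(i)] $H(s^{Q/a_1}x_1,\dots,s^{Q/a_d}x_d,sv)=s^NH(x,v)$,
\item[(ii)] $\partial H/\partial x_i=0$ wherever $x_i=0$,
\item[(iii)] $\partial H/\partial v\,(x,0)\neq0$ if no $x_i$ vanishes.
\end{itemize}
\end{lemma}
\begin{proof}
The Chinese remainder theorem gives integers $a_i\le b_i<2a_i$ with $\sum b_iQ/a_i\equiv-1\pmod Q$. Since $K\ge2d$, we can add a nonnegative multiple of $a_1$ to $b_1$ so that this sum equals $KQ-1$. Put
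\[
U=\prod x_i^{b_i},\qquad V=x_1^{(K-d)a_1}\prod x_i^{a_i},\qquad S=v^{2Q}+\sum x_i^{2a_i},
\]
and let $\psi=Uv-V$ and $H=S^K+\eps\psi^2$. All claims except convexity hold for every $\eps>0$.

By (i) and continuity it suffices to check the Hessian where $S=1$ and no $x_i$ vanishes. For a direction $(\xi,\theta)$ put $E^2=\sum x_i^{2a_i-2}\xi_i^2$ with $E\ge0$. The second derivative of $S^K$ in this direction is at least $E^2$. With $\theta'=U\theta+\scp{\nabla_x\psi,\xi}$, the second derivative of $\psi^2/2$ is
\[
\theta'^2+\psi\,D_x^2\psi[\xi,\xi]+2\big(\theta'-\scp{\nabla_x\psi,\xi}\big)\,\psi\sum b_i\xi_i/x_i .
\]
Both $U$ and $V$ are divisible by $\prod x_i^{a_i}$, and $|x_i|,|v|\le1$. Hence $\scp{\nabla_x\psi,\xi}$ and $\psi\sum b_i\xi_i/x_i$ are $O(E)$, and $\psi D_x^2\psi[\xi,\xi]=O(E^2)$, uniformly. The displayed expression is thus at least $\theta'^2-O(E)|\theta'|-O(E^2)\ge-O(E^2)$. So $H$ is convex for small $\eps$.
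\end{proof}

\begin{proposition}\label{prop:lcm}
For $B$ as in \eqref{eq:multi}, no $\kappa<N+1$ is sufficient for $C_B$.
\end{proposition}
\begin{proof}
For $l=0,1$ let $(x^l,v^l)$ maximize $\sum x_i-H(x,v)-lv^N$ subject to $x\ge0$, and let $M_l$ be the maximum. By (ii) all $x^l_i$ are positive, so $(x^l,v^l)$ is a stationary point. By (iii), $v^l\ne0$. In particular $M_0\ge M_1+(v^1)^N>M_1$.

Take $W$ from Lemma \ref{lem:valley} with $J=N$ and any $\alpha\in(0,1)$. In \eqref{eq:model} use the variables $(x,v,u)$ and
\[
h_0=H(x,v)+W(v,u),\qquad G=(0,x),\qquad\bar w=0,\qquad\eta=(1,0,\dots,0).
\]
Write $t^2=s^N$, so that $t^{\beta_i}s^{Q/a_i}=t^2$.

First choose $s$ by $s|v^0|=\eps_ju_j$. Test \eqref{eq:model} with $x_i=s^{Q/a_i}x_i^0$, $v=sv^0$ and $u=u_j\operatorname{sign}v^0$. By \eqref{eq:Wa},
\[
W(v,u)/s^N=O\big((r_j^{1-\alpha}/u_j)^{N-1}\big)\to0 .
\]
If $w\in B$ and $w_0\ge(1-\eps)t$, then $w_i\ge(1-\eps)^2t^{\beta_i}$. Since $x^0\ge0$, it follows that $\varphi^+(\eta)\ge M_0$.

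Now choose $s$ by $s|v^1|=u_j$, and let $w=(t,t^{\beta_1},\dots,t^{\beta_d})\in B$. By \eqref{eq:Wb} we have, uniformly for $(sv,u)$ in the unit disc,
\[
W(sv,u)/s^N\ge(v^1)^N+N(v^1)^{N-1}(v-v^1)-o(1).
\]
Subtracting this affine minorant from $\sum x_i-H(x,v)$ gives a concave function that is stationary at $(x^1,v^1)$, with value $M_1+o(1)$. After the rescaling in (i) we get $\varphi(w)/t^2\le M_1+o(1)$. Hence $\varphi^-(\eta)\le M_1<\varphi^+(\eta)$.
\end{proof}

\subsection{A Logarithmic Singularity}

Let $b(t)=t^2\log(1/|t|)$, which is convex for $|t|\le1/10$, and
\begin{equation}\label{eq:log}
B=\{(w_1,w_2):|w_1|\le1/10,\ b(w_1)\le w_2\le1\}.
\end{equation}

\begin{proposition}\label{prop:log}
For $B$ as in \eqref{eq:log} there is a problem with ordering cone $C_B$, one decision variable and $C^\infty$ data for which \eqref{eq:polar} fails.
\end{proposition}
\begin{proof}
Let $\rho$ be the restriction to a coordinate axis of the function in the proof of Lemma \ref{lem:valley}. Put $r_1=1/4$, $r_{j+1}=\exp(-r_j^{-2})$ and
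\[
h_0(x)=\sum_{j\ge1}r_j^{j+1}\rho(x/r_j).
\]
All differentiated series converge uniformly, so $h_0$ is convex and $C^\infty$. Take $G(x)=(0,x)$, $\bar w=0$ and $\eta=(1,0)$. Then $\varphi(w)=M(w_2)$ on $B$, with $M$ as in Proposition \ref{prop:lower}.

On $[0,r_{j-1}/2]$ we have $h_0'=O(r_j^j)$. If $y$ is a large fixed multiple of $r_j^j$, then $M(y)\ge yr_{j-1}/4$, so $M(y)\log(1/y)/y\to\infty$. If $y=h_0'(r_j)\ge\rho'(1)r_j^j$, then $M(y)\le yr_j$, so $M(y)\log(1/y)/y\to0$. Finally, $y/\log(1/y)$ is comparable to $t^2$ when $y$ is a fixed positive multiple of $b(t)$. Hence $\varphi^+(\eta)=\infty$ and $\varphi^-(\eta)=0$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

Fix a problem of class $\Lambda^\kappa$ and $\bar z\in\partial f^*(\bar w)$. Replace $B$ by $B-\bar w$, $h$ by $L(\bar w,\cdot)+f^*(\bar w)$ and $G$ by $G-\bar z$. Then $0\in B$, the function $h$ is convex with $\min_\X h=0$, and
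\[
\varphi(w)=\max_{x\in\X}-L(w,x)\ge0\qquad(w\in B).
\]
Since $T(\bar z,f(\bar z))\in\Gamma(\bar x)+C$ for some $\bar x\in\X$, we also have
\begin{equation}\label{eq:xbar}
h(\bar x)=0,\qquad\scp{w,G(\bar x)}\ge0\quad(w\in B).
\end{equation}
By the minimax theorem, if $\varphi\ge a$ on a nonempty compact convex set $A\subseteq B$, then a single $x\in\X$ satisfies $L(\cdot,x)\le-a$ on $A$. The task is to turn such points, known along a sequence of scales, into points for all small scales.

\subsection{From Sequences to Curves}

The following auxiliary lemma keeps track of the size of the given points in \eqref{eq:approx}. This will produce the fraction in \eqref{eq:threshold}. Its proof uses the familiar fact that a convex polynomial is affine along a direction in which it does not increase, cf.\ \cite{BK}.

\begin{lemma}\label{lem:curve}
Let $N\ge1$ be an integer, $0<s_\nu\to0$ and $x_\nu\to0$ in $\R^m$. For finitely many $i$ let $\psi_{i\nu}$ be differentiable convex functions with $\psi_{i\nu}(x_\nu)\le o(s_\nu^N)$. Let $\pi_i(s,x)$ be polynomials such that, for every $R$ and uniformly for $\norm x\le Rs_\nu$,
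\begin{equation}\label{eq:approx}
|\psi_{i\nu}(x)-\pi_i(s_\nu,x)|+(s_\nu+\norm{x_\nu})\norm{\nabla\psi_{i\nu}(x)-\nabla_x\pi_i(s_\nu,x)}=o(s_\nu^N).
\end{equation}
Then there is a polynomial curve $x(s)$ of degree at most $N$ with $x(0)=0$ and $\pi_i(s,x(s))\le O(s^{N+1})$ as $s\searrow0$, for all $i$.
\end{lemma}
\begin{proof}
(a) We build a list of positive sequences $\mu_1,\dots,\mu_l$, initially empty, such that $\mu_j=o(\mu_{j-1})$ for $j=1,\dots,l+1$, where $\mu_0=1/s$ and $\mu_{l+1}=1$. After passing to a subsequence and inserting at most one new member, any real sequence $a=o(1/s)$ is an affine function of the list, with constant coefficients, up to $o(1)$. Indeed, proceed through $j=1,\dots,l+1$ with a remainder $a=o(\mu_{j-1})$. If $a/\mu_j$ has a finite limit $c_j$ along a subsequence, subtract $c_j\mu_j$ and continue. Otherwise make the sign of $a$ constant, insert $|a|$ before $\mu_j$ and stop.

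Apply this to the coordinates of $x_\nu/s_\nu$, then to the remainders divided by $s_\nu$, and so on. After $N$ rounds we have affine maps $A_j:\R^l\to\R^m$ with
\[
x_\nu=X(s_\nu,\mu^\nu)+o(s_\nu^N),\qquad X(s,\mu):=\sum_{j=1}^Ns^jA_j(\mu),
\]
where $\mu^\nu\in\R^l$ collects the $\nu$th terms of the list.

(b) Fix $i$ and expand $\pi_i(s,X(s,\mu))$ in powers of $s$. If the coefficients of $s^0,\dots,s^N$ vanish identically, then every curve $X(\cdot,\mu)$ works for this $i$. Otherwise let $s^jP(\mu)$, $j\le N$, be the first nonzero term. By \eqref{eq:approx}, $P$ is a pointwise limit of convex functions, so it is convex.

For fixed $\mu$ and $x=X(s_\nu,\mu)$, convexity gives
\[
\psi_{i\nu}(x)+\scp{\nabla\psi_{i\nu}(x),x_\nu-x}\le o(s_\nu^N).
\]
By \eqref{eq:approx} we may replace $\psi_{i\nu}$ by $\pi_i(s_\nu,\cdot)$ here. Divide by $s_\nu^j$, and use the chain rule and $s_\nu\mu^\nu\to0$. The result is
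\[
P(\mu)+\scp{\nabla P(\mu),\mu^\nu-\mu}\le o(1).
\]
If $P$ is constant, it is therefore negative. Otherwise let $\mu_b$ be the first variable on which $P$ depends. Division by $\mu^\nu_b$ shows that $\partial_bP\le0$ everywhere. A nonincreasing convex polynomial on $\R$ is affine, so $\partial_b^2P=0$. As the Hessian is positive semidefinite, its whole $b$th row vanishes. Thus
\[
P(\mu)=-c\mu_b+\tilde P(\mu_{b+1},\dots,\mu_l)\qquad\text{with }c>0 .
\]
Choosing first $\mu_l$, then $\mu_{l-1}$, and so on, sufficiently large makes all these finitely many polynomials $P$ negative. The curve $X(\cdot,\mu)$ has the required properties.
\end{proof}

Suppose that $\psi_{i\nu}$ is a linear combination of fixed functions in $\Lambda^\kappa$ whose coefficients are polynomials in $s_\nu$. Replacing these functions by their Taylor polynomials gives \eqref{eq:approx} as soon as
\begin{equation}\label{eq:size}
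\kappa>N\qquad\text{and}\qquad\norm{x_\nu}s_\nu^{\kappa-1}=o(s_\nu^N).
\end{equation}
This is automatic if $\kappa\ge N+1$. In that case we always include the $g_j$ among the functions, and by \eqref{eq:eb} we can move the curve into $\X$ at a cost of $O(s^{N+1})$. If $x_\nu\to x_0\ne0$, we translate $x_0$ to the origin first.

\subsection{Regular Directions}

\begin{proposition}\label{prop:regular}
If $\kappa\ge3$ and $\eta$ is regular, then $\varphi^+(\eta)=\varphi^-(\eta)$.
\end{proposition}
\begin{proof}
If $\scp{\eta,G(\bar x)}>0$, then $\varphi(w)\ge\scp{w,G(\bar x)}$ gives $\varphi^-(\eta)=\infty$. By \eqref{eq:xbar} we may thus assume $\scp{\eta,G(\bar x)}=0$.

Let $a<\varphi^+(\eta)$. There are $\eps>0$, $t_\nu\searrow0$ and $x_\nu\to x_0$ in $\X$ such that $L(w,x_\nu)\le-at_\nu^2$ for all $w\in B$ with $\norm{w-t_\nu\eta}\le\eps t_\nu$. We may assume that $-L(t_\nu\eta,x_\nu)/t_\nu^2$ tends to some $\lambda\in[-\infty,\infty]$. For $\zeta\in Z$ there are points $w_\zeta(t)=t\eta+t^2\zeta+o(t^2)$ in $B$, so
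\begin{equation}\label{eq:lambda}
\lambda+\scp{\zeta,G(x_0)}\ge a\qquad(\zeta\in Z).
\end{equation}
Fix one $\zeta\in Z$. If $\lambda=\infty$, replace $x_\nu$ by $\bar x+\theta_\nu(x_\nu-\bar x)$, with $\theta_\nu\to0$ slowly. Since $L(w_\zeta(t),\cdot)$ is convex and nonpositive at $\bar x$, this keeps $\lambda=\infty$ and makes $x_0=\bar x$. Let $\lambda'=\lambda$ if $\lambda$ is finite, and let $\lambda'$ be any real number otherwise.

Apply Lemma \ref{lem:curve} with $N=2$ and $s=t$ to the convex function
\[
L(w_\zeta(t),\cdot)+t^2\big(\lambda'+\scp{\zeta,G(x_0)}\big).
\]
At distance $O(t)$ from $x_0$ it differs from $L(t\eta,\cdot)+\lambda't^2$ by $o(t^2)$ in value and by $O(t^2)$ in gradient, so we can use the Taylor polynomial of the latter. We obtain $x(t)=x_0+O(t)$ in $\X$ with $L(t\eta,x(t))\le-\lambda't^2+O(t^3)$. For $w=t\eta+t^2\zeta'\in B$ with $t\to0$ and $t\zeta'\to0$, it follows that
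\[
\varphi(w)/t^2\ge-L(w,x(t))/t^2\ge\lambda'+\scp{\zeta',G(x_0)}-o(1).
\]
If $\lambda$ is finite, then $\dist(\zeta',Z)\to0$ and \eqref{eq:lambda} give $\varphi^-(\eta)\ge a$. Otherwise $\scp{\zeta',G(\bar x)}\ge0$ by \eqref{eq:xbar}, and $\varphi^-(\eta)\ge\lambda'$ for every $\lambda'$.
\end{proof}

\subsection{Power Directions}

\begin{lemma}\label{lem:box}
Suppose that for all $\theta\in(0,1)$ and $\eps>0$ there are polytopes $A_t\subseteq\{w\in B:\norm{w-t\eta}\le\eps t\}$, defined for small $t>0$, such that
\begin{itemize}
\item[(i)] if $w_\nu\in B$, $t_\nu\searrow0$ and $w_\nu=t_\nu\eta+o(t_\nu)$, then $\theta w_\nu\in A_{\theta t_\nu}$ for large $\nu$,
\item[(ii)] $\omega(t):=t^{-2}\min_{A_t}\varphi$ has a limit in $[0,\infty]$ as $t\searrow0$.
\end{itemize}
Then $\varphi^+(\eta)=\varphi^-(\eta)$. Condition (ii) holds if, for some positive integer $N\le\kappa-1$, the set $A_t$ is the convex hull of finitely many points that are polynomials in $s=t^{2/N}$.
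\end{lemma}
\begin{proof}
Since $\varphi(\theta w)\le\theta\varphi(w)$, conditions (i) and (ii) give $\lim\omega\le\varphi^-(\eta)/\theta$. As $\eps$ and $\theta$ are arbitrary, $\varphi^+(\eta)\le\varphi^-(\eta)$.

For the last claim let $w_i(s)$ be the given points, and let $a<\limsup\omega$. There are $s_\nu\searrow0$ and a convergent sequence $x_\nu\in\X$ with $L(w_i(s_\nu),x_\nu)+as_\nu^N\le0$ for all $i$. Lemma \ref{lem:curve} provides points of $\X$ that satisfy these inequalities up to $O(s^{N+1})$ for all small $s$. Hence $\liminf\omega\ge a$.
\end{proof}

The next lemma shows that odd orders cannot matter, which is why $J$ is even in \eqref{eq:threshold}.

\begin{lemma}\label{lem:parity}
Let $J\ge2$ be even and $J<\kappa\le J+2$. Let $g\in\Lambda^\kappa$ be convex with $g(0)\le0$, and let $x(s)$ be a polynomial curve of degree at most $J$ with $x(0)=0$. If $g(x(s))\le o(s^J)$ as $s\searrow0$, then $g(x(s)/2)\le O(s^\kappa)$.
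\end{lemma}
\begin{proof}
We may assume $g(0)=0$. Write $g=g_0+g_1$, where $g_0$ is the linear part at $0$ and $g_1\ge0$. For $s$ of either sign,
\[
g_1(\lambda x(s))=\sum_{j<\kappa}s^jR_j(\lambda)+O(|s|^\kappa)
\]
with polynomials $R_j$ divisible by $\lambda^2$. The polynomial $g_0(x(s))$ has degree at most $J$ and is $\le o(s^J)$, so it is nonpositive for small $s>0$. This proves the claim if all $R_j$ vanish.

Otherwise let $R_j$ be the first that does not. Since $g_1\ge0$, the index $j$ is even, and so $j\le J$. Moreover $R_j$ is convex and not affine, whence $c:=R_j(1)/2-R_j(1/2)>0$. Thus $g(x(s)/2)=g(x(s))/2-(c+o(1))s^j<0$ for small $s>0$.
\end{proof}

\begin{proposition}\label{prop:power}
Let $\eta$ be a power direction of order $p$. If $\kappa\ge3$ and \eqref{eq:threshold} holds, then $\varphi^+(\eta)=\varphi^-(\eta)$.
\end{proposition}
\begin{proof}
Given $\theta$ and $\eps$, choose $c<c_1<\theta^{1-\beta}c$ and put
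\[
A_t=\{t\xi+ye:\xi\in\Pi,\ c_1t^\beta\le y\le\eps_1t\}.
\]
Here $\eps_1>0$ is small, and $\Pi$ is a small polytope in $e^\perp$, with vertices $\xi_i$, that is a neighborhood of $\eta$ in $e^\perp$. By Definition \ref{def:dir}, all hypotheses of Lemma \ref{lem:box} other than (ii) hold. It remains to show that $\omega$ has a limit. Put $\gamma=2/p$, so that $\beta+\gamma=2$.

If $p=J$, then $\kappa\ge p+1$. With $s=t^\gamma$ we have $t=s^{p/2}$ and $t^\beta=s^{p-1}$, so the last part of Lemma \ref{lem:box} applies.

Now let $J<p<J+2$. We may assume $\kappa\le J+2$ and $\limsup\omega>0$. Take $0\le a<\limsup\omega$. After a translation there are $t_\nu\searrow0$ and $x_\nu\to0$ in $\X$ with
\begin{equation}\label{eq:seq}
L(w,x_\nu)\le-at_\nu^2\qquad(w\in A_{t_\nu}).
\end{equation}
We show that $\liminf\omega\ge a$. Let $G_e=\scp{e,G}$, and let $\ell$ be the affine Taylor polynomial of $G_e$ at $0$.

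\smallskip
(a) \emph{Suppose that $\ell(x_\nu)\le o(t_\nu^\gamma)$.} The convex functions
\[
L(t\xi_i+c_1t^\beta e,\cdot)+c_1t^\beta\ell+at^2=L(t\xi_i,\cdot)+at^2+c_1t^\beta(\ell-G_e)
\]
are $\le o(t^2)$ at $x_\nu$. For $x=O(t)$ the last term is $O(t^{\beta+2})$ and its gradient is $O(t^{\beta+1})$, so it can be dropped in \eqref{eq:approx} with $N=2$ and $s=t$. Apply Lemma \ref{lem:curve} to these functions and to $L(t\xi_i+\eps_1te,\cdot)+at^2$. We obtain $x(t)\in\X$ with $L(w,x(t))\le-at^2+O(t^3)$ for $w=t\xi_i$ and $w=t\xi_i+\eps_1te$. The convex hull of these points contains $A_t$, so $\liminf\omega\ge a$.

\smallskip
(b) \emph{Otherwise $\ell(x_\nu)\ge\sigma_\nu:=\delta t_\nu^\gamma$ along a subsequence, for some $\delta>0$.} We will show that then $\omega\to\infty$. From \eqref{eq:seq} and $h\ge0$ on $\X$ we get $h(0)=0$ and $\scp{\xi_i,G(0)}\ge0$. Also $G_e(0)=\ell(0)\ge0$. If $G_e(0)>0$, then $\omega(t)\ge c_1t^{\beta-2}G_e(0)\to\infty$.

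So let $G_e(0)=0$. Then $\ell$ is linear, and $L(\cdot,0)\le0$ on all positive multiples of $A_t$. Moving $x_\nu$ towards $0$, we can arrange by convexity that
\begin{equation}\label{eq:shrunk}
\ell(x_\nu)=\sigma_\nu,\qquad\scp{w,G(x_\nu)}\ge h(x_\nu)\ge0\quad(w\in A_{t_\nu}).
\end{equation}
Suppose that $t'=\sqrt{h(x_\nu)}$ satisfies $t'/t\to\infty$ along a subsequence. Since $(t/t')A_{t'}\subseteq A_t$, we get $L(\cdot,x_\nu)\le(1-t'/t)t'^2$ on $A_{t'}$. Moreover $\ell(x_\nu)=o(t'^\gamma)$. Part (a), applied to $t'$ with arbitrarily large $a$, gives $\omega\to\infty$. Hence we may assume $h(x_\nu)=O(t^2)$.

\smallskip
(c) \emph{We pass to a smaller scale at which Lemma \ref{lem:curve} applies with $N=J$.} Put
\[
\lambda=\varrho\,\sigma^{(p-J)/(J-1)},\qquad s=\lambda\sigma,\qquad\tau=s^{J/2},\qquad x'_\nu=\lambda x_\nu,
\]
where $\varrho\to\infty$ so slowly that $\varrho^{J-1}\lambda\to0$ and $\varrho\norm{x_\nu}\to0$. Then $s^{J-1}=\varrho^{J-1}\sigma^{p-1}$ and $\tau^2=\varrho^{J-1}\lambda\delta^pt^2$. Consequently
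\[
\lambda t^2=o(s^J),\qquad\tau=o(t),\qquad\lambda t=o(\tau).
\]
The second inequality in \eqref{eq:threshold} gives
\[
\frac{\norm{x'_\nu}s^{\kappa-1}}{s^J}=\norm{x_\nu}\frac{s^{\kappa-J}}{\sigma}\le\norm{x_\nu}\varrho^{(J-1)/(p-1)}\to0,
\]
which is \eqref{eq:size} for the points $x'_\nu\in\X$.

Let $y=c_1\tau t^{\beta-1}$ and $w_i=\tau\xi_i+ye$. Then $w_i\in(\tau/t)A_t\subseteq B$ and $ys=c_1\delta\tau\lambda t=o(s^J)$. Consider the convex functions
\[
g_j,\qquad h,\qquad s-\ell,\qquad\psi_i=L(w_i,\cdot)+y\ell=h-s^{J/2}\scp{\xi_i,G}+y(\ell-G_e).
\]
All of them are $\le o(s^J)$ at $x'_\nu$. Indeed, $\ell(x'_\nu)=s$, and by convexity and \eqref{eq:shrunk} both $h(x'_\nu)$ and $L(w_i,x'_\nu)$ are at most $\lambda h(x_\nu)=O(\lambda t^2)$. For $x=O(s)$, the term $y(\ell-G_e)$ and its gradient are $O(ys)=o(s^J)$, so the term can be dropped in \eqref{eq:approx}. Lemma \ref{lem:curve} yields a polynomial curve $x(s)$ of degree at most $J$, with $x(0)=0$, along which
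\[
g_j,\quad h,\quad s-\ell,\quad h-s^{J/2}\scp{\xi_i,G}\quad\text{are all }\le o(s^J).
\]

\smallskip
(d) \emph{We use the curve $\tilde x(s)=x(s)/2$.} By Lemma \ref{lem:parity}, $h$ and all $g_j$ are $\le O(s^\kappa)$ along $\tilde x$. By \eqref{eq:eb}, $\tilde x(s)$ is within $O(s^\kappa)$ of a point $\hat x(s)\in\X$. In particular $h(\tilde x(s))\ge-O(s^\kappa)$.

For $s=s_\nu$, convexity and $\psi_i(0)\le0$ give $\psi_i(\tilde x(s))\le o(s^J)$, and hence $\scp{\xi_i,G(\tilde x(s))}\ge-o(s^{J/2})$. As a function of $s$, the left side is a polynomial of degree at most $J/2$ plus $O(s^{J/2+1})$. It is therefore $\ge-O(s^{J/2+1})$ for all small $s>0$. Also $G_e(\hat x(s))\ge s/3$ for small $s$.

Now fix $R>0$, and for arbitrary small $t$ take $s=Rt^\gamma$. For $w\in A_t$ we obtain
\[
-L(w,\hat x(s))\ge c_1t^\beta s/3-O(ts^{J/2+1})-O(s^\kappa)=\big(c_1R/3-o(1)\big)t^2,
\]
because $J+2>p$ and $\kappa>p$. Since $R$ is arbitrary, $\omega\to\infty$.
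\end{proof}

\section{Application to Ordering Cones}\label{sec:appl}

Lemma \ref{lem:equiv} and Propositions \ref{prop:lower}, \ref{prop:regular} and \ref{prop:power} together prove the first main result. Note that \eqref{eq:threshold} reads $\kappa\ge3$ for $p=2$.

\begin{theorem}\label{thm:main}
Let $C$ be of power type. The polarity \eqref{eq:polar} holds for all problems of class $\Lambda^\kappa$ (with compact feasible set and a Slater point) if and only if, for every $p\in\mathcal O(C)$,
\[
\kappa>p\qquad\text{and}\qquad\kappa\ge2\lfloor p/2\rfloor+\frac{2\lfloor p/2\rfloor-1}{p-1}.
\]
\end{theorem}

When several orders occur in the same direction, the threshold can be far larger than the maximum of the individual thresholds.

\begin{theorem}\label{thm:lcm}
Let $a_1,\dots,a_d$ be pairwise coprime positive integers, let $K\ge2d$ be an integer, $p_i=2Ka_i$, and let $B$ be given by \eqref{eq:multi}. Then $\kappa$ is sufficient for the semialgebraic cone $C_B\subseteq\R^{d+2}$ if and only if
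\[
\kappa\ge\operatorname{lcm}(p_1,\dots,p_d)+1 .
\]
\end{theorem}
\begin{proof}
Necessity is Proposition \ref{prop:lcm}. Let $N$ be the least common multiple, $\kappa\ge N+1$, and let $\eta\neq0$ be tangent to $B$ at $\bar w$.

If $\bar w_0\ne0$, then $B$ is locally given by smooth convex inequalities with a Slater point, so $\eta$ is regular. If $\bar w_0=\eta_0=0$, then $\eta$ is regular with the set $Z$ of the polyhedron $\R\times[0,1]^d\supseteq B$, because $w_0=O(t^2)$ implies $|w_0|^{\beta_i}=o(t^2)$. In both cases Proposition \ref{prop:regular} applies.

If $\bar w_0=0\ne\eta_0$, we apply Lemma \ref{lem:box} to $B-\bar w$, with $A_t$ a product of intervals. For $i\ge1$ with $\bar w_i=\eta_i=0$ take $[c_it^{\beta_i},\eps_1t]$, where $1<c_i/|\eta_0|^{\beta_i}<\theta^{1-\beta_i}$. For $\bar w_i=1$ and $\eta_i=0$ take $[-\eps_1t,0]$. In all other coordinates take $t[\eta_i-\eps_1,\eta_i+\eps_1]$. For small $\eps_1$ these boxes satisfy the inclusion and condition (i) of the lemma. Their vertices are polynomials in $s=t^{2/N}$, since $t=s^{N/2}$ and $t^{\beta_i}=s^{N-N/p_i}$.
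\end{proof}

\begin{theorem}\label{thm:log}
Let $B$ be given by \eqref{eq:log}. For the cone $C_B\subseteq\R^3$, the polarity \eqref{eq:polar} holds for every problem with compact feasible set and real analytic data, but fails for a problem with $C^\infty$ data, compact feasible set and a Slater point.
\end{theorem}
\begin{proof}
The failure is Proposition \ref{prop:log}. For analytic data, \eqref{eq:conj} shows that $\varphi$ is definable in the structure $\R_{\rm an,exp}$, which is o-minimal \cite{DM}. A definable function of one variable has one-sided limits in $[-\infty,\infty]$. So the lower and upper limits in the definitions of $\varphi^-$ and $\varphi^+$ agree.
\end{proof}

\begin{example}
Let $C=\{(z,\rho)\in\R^n\times\R:\norm z_r\le\rho\}$ with $n\ge2$. Then $C=C_B$ for the unit ball $B$ of $\ell_\beta$, where $1/r+1/\beta=1$. If $1\le r\le2$ or $r=\infty$, then $B$ is polyhedral or has a $C^2$ boundary, so $\mathcal O(C)=\{2\}$.

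Let $2<r<\infty$. Fix a boundary point $\bar w$ with inner unit normal $e$, and let $I=\{i:\bar w_i=0\}$. For some $c_0>0$,
\[
\norm{\bar w+w}_\beta^\beta-1=-c_0\scp{e,w}+\sum_{i\in I}|w_i|^\beta+O(\norm w^2).
\]
Hence $\eta\perp e$ is a power direction of order $p=2/(2-\beta)=2+2/(r-2)$ if $\eta_i\ne0$ for some $i\in I$. Such directions exist since $n\ge2$. If $\eta\perp e$ vanishes on $I$, it is regular, with the set $Z$ of the larger set $\{\sum_{i\notin I}|w_i|^\beta\le1\}$, which is smooth near $\bar w$. Directions pointing into the interior are regular with $Z=\R^n$. Thus $C$ is of power type with $\mathcal O(C)=\{2,p\}$, and Theorem \ref{thm:main} gives the statement in the introduction. The sufficient values of $\kappa$ are, for instance, as follows.
\[
\begin{array}{c|cccccccc}
r&[1,2]&5/2&8/3&14/5&3&10/3&4&(4,\infty]\\ \hline
\kappa&\ge3&\ge7&>5&\ge34/7&\ge5&>7/2&>3&\ge3
\end{array}
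\]
The threshold is not monotone on $(2,\infty)$, and it jumps from $p$ to $p+1$ at every even $p\ge4$. It tends to infinity as $r\searrow2$, although it equals $3$ at $r=2$.
\end{example}

\begin{example}
Let $C\subseteq\R^3$ be pointed and semialgebraic with nonempty interior. Then $B$ is a semialgebraic convex body in the plane. A direction in the interior of a tangent cone is regular. Near a unit direction $\eta$ on the boundary of the tangent cone at $\bar w$, with inner unit normal $e$, the set $B$ is bounded by an arc $\bar w+t\eta+b(t)e$. By Puiseux's theorem, either $b=0$ or $b(t)\sim ct^\beta$ with $c>0$ and $\beta>1$. If $\beta<2$, then $\eta$ is a power direction of order $2/(2-\beta)$. In the other cases it is regular, with $Z=\{\zeta:\scp{e,\zeta}\ge\lim b(t)/t^2\}$. So Theorem \ref{thm:main} covers all these cones. We do not know whether every semialgebraic cone in higher dimensions has a finite threshold.
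\end{example}

\begin{example}
In Theorem \ref{thm:lcm} take $d=2$, $K=4$ and $(a_1,a_2)=(2,3)$. The orders $16$ and $24$ separately give the thresholds $17$ and $25$, and together they give $49$. If $K=2d$ and the $a_i$ are the first $d$ primes, then by the prime number theorem all orders are $O(d^2\log d)$, while the threshold is $\exp((1+o(1))\,d\log d)$.
\end{example}

\end{document}
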